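\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\bu}{{\mathbf u}}

\title{\LARGE \bf On the Forgetting Time and Robustness of Quantum Trajectories with Measurement Imperfections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give dimension-free bounds on the error of a discrete-time quantum filter, with finitely many outcomes, whose initial state and parameters are both wrong. Suppose that the averaged dynamics of the filter's model mixes in $\tau$ steps, uniformly over initial states and open-loop controls, and that the detector misses every outcome with probability at least $c$. Then, under any feedback, the mean error at time $n$ is at most $8e^{-n/T}\|\rho_0-\hat\rho_0\|+3T\delta$. Here $\delta$ is the one-step model error and $T$ equals $c^{-\tau}$ up to a factor polynomial in $\tau$. This exponent is optimal over the class of such detectors. For a fixed detector and no feedback, a bound depending only on $\tau$ exists if and only if any two ideal outcomes can be confused. We extend the estimate to models with an energy drift condition, provided that they mix on states of bounded energy and that the filter stays in an energy ball. For the damped photon box on the full Fock space, with initial states having an exponential moment, this gives exponential stability under any bounded feedback and an error at most linear in the phase mismatch. Without control, at positive temperature and for nondegenerate parameters, the linear order is exact.
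\end{abstract}

\section{INTRODUCTION}

The state of a repeatedly measured quantum system, conditioned on the measurement record, is called a quantum trajectory. In a feedback experiment such as the photon box \cite{sayrin}, it is computed in real time by a filter, and the result drives the actuators. The detector misses or misreads some outcomes, and the optimal filter for such a detector is given in \cite{somaraju}.

The filter starts from a guessed state and uses calibrated parameters. One therefore needs to know how long it remembers the guess, and how accurate the calibration has to be. Since the Hilbert space is often very large, or is a truncation of an infinite-dimensional one, the answers should not depend on its dimension.

Stability with respect to the initial state is proved in \cite{vanhandel} under observability, and in \cite{bauer} for perfect quantum non-demolition (QND) measurements. For imperfect measurements and irreducible channels in finite dimension, a necessary and sufficient condition is obtained in \cite{abbp}. Exponential rates are known for perfect measurements in finite dimension \cite{bfpp,rate}. The examples of \cite{girotti} show that finite-dimensional criteria need not survive in infinite dimension. Wrong parameters have mainly been studied for QND measurements, see the review \cite{review}. In particular, Bompais and Amini \cite{bompais} give a relative entropy condition under which a QND filter with wrong parameters converges exactly. They then simulate the photon box with decoherence, which is not QND. The filter appears to forget its initial state but to keep an error when the phases are wrong, and both points are left as questions.

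For classical hidden Markov models, mixing of the signal does not imply stability \cite{kaijser}, although it does for nondegenerate observations \cite{vanhandel2}. Rates and time-uniform robustness are known under conditions on the one-step transitions, such as positivity of the kernel or of the jump rates \cite{legland,chigansky}, or a bound on the Dobrushin coefficient \cite{boyen,mcdonald}.

Here we bound the filter's error in terms of two separate pieces of data: the mixing time of the unobserved dynamics, and the correlation matrix of the detector. Firstly, we show that an imperfect detector passes part of the mixing on to the observed dynamics (Section~\ref{sec:detector}). Secondly, we deduce a dimension-free forgetting time and an error bound that is linear in the model error and uniform in time. We prove that the exponential dependence on the mixing time is necessary, and we identify the exponent for the class of detectors with a given probability of missing an outcome. We also give a version for unbounded energy, when the filter stays in an energy ball (Section~\ref{sec:stability}). Finally, we prove both numerical observations of \cite{bompais} for the untruncated photon box with exact relaxation. The stability bound there also holds in closed loop (Section~\ref{sec:box}).

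Several ideas are borrowed. The potential in Lemma~\ref{lem:merge} is a truncated form of Frenkel's integral for the relative entropy \cite{frenkel}, which is used for contraction coefficients in \cite{hirche}. We truncate it at the Shiryaev--Roberts statistic of change-point detection \cite{roberts}. A submultiplicative sum over records appears in \cite{bfpp}. The weighted norm in Theorem~\ref{thm:energy} follows \cite{hairer}, and our lower bounds are noisy, coded variants of the example in \cite{kaijser}.

\section{Decoherence seen through an imperfect detector}
\label{sec:detector}

\subsection{True and estimated trajectories}

The Hilbert space $\mathcal H$ is separable, and $\|\cdot\|$ is the trace norm. An ideal detector has $m\ge2$ outcomes $j$. They are described by completely positive maps $J_j^u$, which may depend on a control $u\in\mathcal U$ and may include decoherence. The channel $\Phi^u=\sum_jJ_j^u$ preserves the trace. The actual detector returns $i$ in a finite set $\mathcal Y$ with probability $\eta_{i,j}$ when the ideal outcome is $j$. We set
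$$\Phi_i^u=\sum_j\eta_{i,j}J_j^u .$$
These maps form the \emph{model} used by the filter.

A \emph{feedback law} is any map from finite records to $\mathcal U$. This includes delayed controls and controls computed from the filter. Given a law and a record $w=(i_1,\dots,i_n)$, we write $\Phi_w=\Phi_{i_n}\circ\dots\circ\Phi_{i_1}$, with the controls prescribed by the law. What remains of a law after a given record is again a law, and all our upper bounds are uniform in the law. For a sequence $\bu=(u_1,\dots,u_L)$ we write $\Phi^\bu=\Phi^{u_L}\circ\dots\circ\Phi^{u_1}$. \emph{No feedback} means that $\mathcal U$ is a single point.

The true and estimated trajectories evolve by
$$\rho_{n+1}=\frac{\Psi_i(\rho_n)}{\tr\Psi_i(\rho_n)},\qquad
\hat\rho_{n+1}=\frac{\Phi_i(\hat\rho_n)}{\tr\Phi_i(\hat\rho_n)},$$
where the outcome $i$ has probability $\tr\Psi_i(\rho_n)$. The $\Psi_i$ are positive maps with a trace-preserving sum, and may depend on the past record in any way. The parameters are \emph{known} if $\Psi_i=\Phi_i$.

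If $\tr\Phi_i(\hat\rho_n)=0$, the filter is reset to a fixed, arbitrary state. Let $\sigma_w$ be the estimate obtained from the initial state $\sigma$ after the record $w$. With or without resets,
\begin{equation}
\Phi_w(\sigma)=\tr(\Phi_w\sigma)\,\sigma_w .
\label{eq:line}
\end{equation}

\begin{definition}
The model \emph{mixes in $\tau$ steps} if $\|\Phi^\bu(\rho-\sigma)\|\le1$ for all states $\rho,\sigma$ and all $\bu\in\mathcal U^\tau$.
\end{definition}
\medskip

Equivalently, $\|\Phi^\bu\Delta\|\le\frac12\|\Delta\|$ for every traceless Hermitian $\Delta$. This condition does not involve the detector. To describe the detector, put
$$G_{jj'}=\sum_i\sqrt{\eta_{i,j}\eta_{i,j'}},\qquad B=\max_{j,j'}\,(-\ln G_{jj'}).$$
Then $B<\infty$ exactly when any two ideal outcomes can be confused, that is, when $\eta$ has no zero-error capacity \cite{shannon}.

\medskip
\begin{assumption}
One of the following holds.

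(a) There is a \emph{blank} outcome $0\in\mathcal Y$ with $\eta_{0,j}\ge c>0$ for all $j$. We then set $\zeta=c$.

(b) There is no feedback and $B<\infty$. We then set $\zeta=m^{-24B}$.
\label{as:det}
\end{assumption}

\subsection{Transfer of overlap}

For positive trace-class operators $P,Q$, define
\begin{align*}
\ov(P,Q)&=\tfrac12(\tr P+\tr Q-\|P-Q\|)\\
&=\min_{0\le E\le I}\tr\big(EP+(I-E)Q\big).
\end{align*}
This overlap is jointly homogeneous, nondecreasing in each argument, and lies between $0$ and $\min(\tr P,\tr Q)$. The next lemma says that when the unobserved dynamics increases the overlap, so does the observed dynamics.

\medskip
\begin{lemma}
For all $P,Q\ge0$ and $L\ge1$, the gain
$$g=\sum_{|w|=L}\ov(\Phi_wP,\Phi_wQ)-\ov(P,Q)$$
is nonnegative. Under Assumption~\ref{as:det}, there is $\bu\in\mathcal U^L$, depending only on the feedback law, such that
$$g\ge\frac{\zeta^L}{8}\big(\|P-Q\|-\|\Phi^\bu(P-Q)\|\big)^2$$
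whenever $\tr P,\tr Q\le1$.
\label{lem:overlap}
\end{lemma}
\medskip

\begin{proof}
Let $P-Q=\Delta_+-\Delta_-$ be the Jordan decomposition. By the definition of the overlap and preservation of the trace,
\begin{gather*}
g=\sum_w\ov(\Phi_w\Delta_+,\Phi_w\Delta_-)\ge0,\\
\tfrac12\big(\|P-Q\|-\|\Phi^\bu(P-Q)\|\big)=\ov(\Phi^\bu\Delta_+,\Phi^\bu\Delta_-).
\end{gather*}
Call the last quantity $o$. We have $\tr\Delta_\pm\le1$, hence $o\le1$, and we must show that $g\ge\zeta^Lo^2/2$.

In case (a), let $\bu$ be the controls applied along the record $0\cdots0$. Then $\Phi_{0\cdots0}\Delta_\pm\ge c^L\Phi^\bu\Delta_\pm$, so $g\ge c^Lo$.

In case (b), we use the root fidelity $f(P,Q)=\|P^{1/2}Q^{1/2}\|$. The Powers--St{\o}rmer and Fuchs--van de Graaf inequalities \cite{powers,fuchs}, in unnormalized form, read
$$\tr(P+Q)-2f\le\|P-Q\|\le\sqrt{(\tr(P+Q))^2-4f^2}.$$
They give $\ov\le f$ and $f^2\le\tr(P+Q)\,\ov$. We apply the first bound to $\Phi^L\Delta_\pm$ and the second to $\bigoplus_w\Phi_w\Delta_\pm$. It then suffices to prove
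\begin{equation}
f(\Phi^L\Delta_+,\Phi^L\Delta_-)\le m^{12BL}\sum_wf(\Phi_w\Delta_+,\Phi_w\Delta_-).
\label{eq:fid}
\end{equation}

For words $v,v'$ of $L$ ideal outcomes, let $X$ be the operator matrix with entries
$$X_{vv'}=(J_v\Delta_+)^{1/2}(J_{v'}\Delta_-)^{1/2}.$$
Let $S_w$ be the diagonal matrix with entries $\sqrt{\eta_{w,v}}$, where $\eta_{w,v}$ is the probability of detecting $w$ given $v$. Since $f(YY^\dag,ZZ^\dag)=\|Y^\dag Z\|$, we have
\begin{align*}
f(\Phi^L\Delta_+,\Phi^L\Delta_-)&=\|X\|,\\
f(\Phi_w\Delta_+,\Phi_w\Delta_-)&=\|S_wXS_w\|.
\end{align*}
Moreover, $\sum_wS_wXS_w$ is the entrywise product of $G^{\otimes L}$ and $X$. Thus $X$ is recovered from this sum by entrywise multiplication by $M^{\otimes L}$, where $M_{jj'}=1/G_{jj'}$.

Let $\gamma_2(M)$ be the infimum of $\max_j|\alpha_j|\max_{j'}|\beta_{j'}|$ over factorizations $M_{jj'}=\langle\alpha_j,\beta_{j'}\rangle$. This is a norm, and it is submultiplicative for entrywise and tensor products. Entrywise multiplication by $M$ increases the trace norm of an operator matrix by a factor at most $\gamma_2(M)$ \cite[Ch.~8]{paulsen}. So \eqref{eq:fid} follows once $\gamma_2(M)\le m^{12B}$.

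Taking for $\beta_{j'}$ the columns of $M$ gives $\gamma_2(M)\le\sqrt m\,e^B$, which is enough if $B\ge1/8$. If $B<1/8$, put $y_j=(\sqrt{\eta_{i,j}}-\sqrt{\eta_{i,1}})_{i\in\mathcal Y}$. Then $|y_j|^2\le2B$ and
$$1-G_{jj'}=\tfrac12|y_j|^2+\tfrac12|y_{j'}|^2-\langle y_j,y_{j'}\rangle .$$
The matrix $(1-G_{jj'})$ therefore has $\gamma_2$-norm at most $4B$. Summing the entrywise geometric series gives $\gamma_2(M)\le(1-4B)^{-1}\le e^{8B}\le m^{12B}$.
\end{proof}

\section{Asymptotic stability}
\label{sec:stability}

We treat a wrong initial state first, and then wrong parameters. The last two subsections discuss optimality and unbounded energy.

\subsection{Unknown initial state}

\begin{theorem}
Suppose that Assumption~\ref{as:det} holds, that the model mixes in $\tau$ steps, and that the parameters are known. Set
\begin{equation}
T=2^{20}\,\tau\,\zeta^{-\tau}\big(1+\tau\ln(1/\zeta)\big).
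\label{eq:T}
\end{equation}
Then, for all initial states and all feedback laws,
$$\E\|\rho_n-\hat\rho_n\|\le8e^{-n/T}\|\rho_0-\hat\rho_0\|.$$
\label{thm:init}
\end{theorem}

No relation between the supports of $\rho_0$ and $\hat\rho_0$ is required. The proof uses two lemmas. The first shows that the two trajectories come close at some time.

\medskip
\begin{lemma}
Suppose that Assumption~\ref{as:det} holds and that the parameters are known. For $L\ge1$, let
$$k_L=\big\lceil2^{19}\zeta^{-L}(1+L\ln(1/\zeta))\big\rceil .$$
For all initial states and every feedback law, there is a deterministic $n\le k_LL$ such that
$$\E\|\rho_n-\hat\rho_n\|\le\frac18+\E\sup_{\bu\in\mathcal U^L}\|\Phi^\bu(\rho_n-\hat\rho_n)\|.$$
\label{lem:merge}
\end{lemma}

\begin{proof}
For states $\rho,\sigma$ and $\Lambda\ge0$, define
$$F(\rho,\sigma,\Lambda)=\int_0^\Lambda\ov(\rho,t\sigma)\,\frac{dt}t .$$
This is nonnegative and nondecreasing in $\Lambda$. Since $\ov(\rho,t\sigma)\le\min(1,t)$, it is at most $1+\ln\Lambda$ when $\Lambda\ge1$.

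Consider one block of $L$ steps, starting from $(\rho,\sigma,\Lambda)$ with $\Lambda\ge1$. Write $p_w=\tr\Phi_w\rho$ and $q_w=\tr\Phi_w\sigma$. When $p_w>0$, put $\Lambda_w=1+\Lambda q_w/p_w$. Then
\begin{equation}
\sum_wp_w\Lambda_w\le1+\Lambda .
\label{eq:SR}
\end{equation}
By monotonicity in $\Lambda$, equation \eqref{eq:line} and the scale invariance of $dt/t$,
\begin{align*}
p_wF(\rho_w,\sigma_w,\Lambda_w)&\ge p_wF(\rho_w,\sigma_w,\Lambda q_w/p_w)\\
&=\int_0^\Lambda\ov(\Phi_w\rho,t\Phi_w\sigma)\frac{dt}t .
\end{align*}
The last integral vanishes when $p_w=0$.

Let $x=\|\rho-\sigma\|$ and $x'=\sup_\bu\|\Phi^\bu(\rho-\sigma)\|\le x$. For $t\le1$ and every $\bu$,
$$\|\rho-t\sigma\|-\|\Phi^\bu(\rho-t\sigma)\|\ge x-x'-2(1-t).$$
We sum over $w$ and apply Lemma~\ref{lem:overlap} to $(\rho,t\sigma)$, using only $g\ge0$ for $t>1$. This gives
\begin{align*}
&\sum_wp_wF(\rho_w,\sigma_w,\Lambda_w)-F(\rho,\sigma,\Lambda)\\
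&\quad\ge\frac{\zeta^L}8\int_0^1\big(x-x'-2(1-t)\big)_+^2\,dt=\frac{\zeta^L}{48}(x-x')^3 .
\end{align*}

Now run $k$ consecutive blocks, starting from $\Lambda=1$. Let $x_l,x_l'$ be the values of $x,x'$ at time $lL$. By \eqref{eq:SR}, the final $\Lambda$ has mean at most $k+1$. Jensen's inequality then gives
$$\sum_{l<k}\E(x_l-x_l')^3\le48\,\zeta^{-L}\big(1+\ln(k+1)\big).$$
For $k=k_L$ we have $k+1\le2^{20}\zeta^{-2L}$, so that $1+\ln(k+1)\le15(1+L\ln(1/\zeta))$. Some term of the sum is therefore at most $720\cdot2^{-19}<8^{-3}$. For this term, $\E(x_l-x_l')\le1/8$.
\end{proof}
\medskip

The second lemma turns closeness at one time into a linear contraction. We allow a weight, which is needed only from Section~\ref{sec:energy} on.

For a self-adjoint $W\ge I$, let $\En_W(P)=\tr(WP)$. On the real span of the positive operators with finite $\En_W$, let $\|\Delta\|_W=\|W^{1/2}\Delta W^{1/2}\|$. The Jordan decomposition of $W^{1/2}\Delta W^{1/2}$ shows that
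\begin{equation}
\|\Delta\|_W=\min_{\substack{\Delta=P-Q\\P,Q\ge0}}\big(\En_W(P)+\En_W(Q)\big)\ge\|\Delta\|.
\label{eq:jordan}
\end{equation}
Let $\mathcal K$ be a set of states of finite energy that every update of the filter maps into itself. For $\sigma\in\mathcal K$, define
\begin{gather*}
d(\sigma,\Delta)=\min_{t\in\mathbb R}\|\Delta-t\sigma\|_W,\\
D_n(\sigma,\Delta)=\sum_{|w|=n}d(\sigma_w,\Phi_w\Delta),\qquad
\kappa_n=\sup\frac{D_n(\sigma,\rho)}{\En_W(\rho)} .
\end{gather*}
The supremum is over $\sigma\in\mathcal K$, states $\rho$ of finite energy, and feedback laws. We assume that the $\kappa_n$ are finite. In the \emph{unweighted} case, where $W=I$ and $\mathcal K$ is the set of all states, we have $\kappa_n\le1$.

\medskip
\begin{lemma}
For $\sigma\in\mathcal K$, we have
\begin{gather*}
D_k(\sigma,\Delta)\le\kappa_k\,d(\sigma,\Delta),\\
D_{n+k}(\sigma,\Delta)\le\kappa_kD_n(\sigma,\Delta),\qquad\kappa_{n+k}\le\kappa_n\kappa_k .
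\end{gather*}
For every state $\rho$ of finite energy,
\begin{equation}
\tfrac12\|\rho-\sigma\|\le d(\sigma,\rho)\le\|\rho-\sigma\|_W .
\label{eq:compare}
\end{equation}
\label{lem:kappa}
\end{lemma}

\begin{proof}
The map $D_k(\sigma,\cdot)$ is a seminorm, and it vanishes at $\sigma$ by \eqref{eq:line}. Decomposing $\Delta-t\sigma$ as in \eqref{eq:jordan} gives the first inequality. The next two follow from
$$D_{n+k}(\sigma,\Delta)=\sum_{|w|=n}D_k(\sigma_w,\Phi_w\Delta),$$
where each $D_k$ uses the law remaining after $w$. Finally, $|1-t|=|\tr(\rho-t\sigma)|\le\|\rho-t\sigma\|$, so that $\|\rho-\sigma\|\le2\|\rho-t\sigma\|$ for every $t$.
\end{proof}
\medskip

\noindent\emph{Proof of Theorem~\ref{thm:init}.}
We work in the unweighted case and apply Lemma~\ref{lem:merge} with $L=\tau$. Its last term is at most $\frac12\E\|\rho_n-\hat\rho_n\|$. Hence, by \eqref{eq:compare},
$$D_n(\hat\rho_0,\rho_0)\le\E\|\rho_n-\hat\rho_n\|\le\tfrac14$$
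for some $n\le k_\tau\tau\le T$. Since $D_n$ is nonincreasing in $n$, we obtain $\kappa_{k_\tau\tau}\le1/4$. Submultiplicativity gives
\begin{equation}
\kappa_n\le4e^{-n/T},\qquad\sum_{n\ge0}\kappa_n\le\tfrac43T .
\label{eq:kappa}
\end{equation}
By Lemma~\ref{lem:kappa}, $\E\|\rho_n-\hat\rho_n\|\le2D_n(\hat\rho_0,\rho_0)\le2\kappa_n\|\rho_0-\hat\rho_0\|$. \hfill$\blacksquare$

\subsection{Unknown initial state and unknown parameters}

We measure the model error along the true trajectory by
$$\delta_W=\sup_n\E\sum_i\|(\Psi_i-\Phi_i)(\rho_n)\|_W,\qquad\delta=\delta_I .$$

\begin{theorem}
If $\hat\rho_0\in\mathcal K$ and $\En_W(\rho_0)<\infty$, then
\begin{equation}
\E\|\rho_n-\hat\rho_n\|\le2\kappa_n\|\rho_0-\hat\rho_0\|_W+2\delta_W\sum_{k<n}\kappa_k .
\label{eq:duhamel}
\end{equation}
In particular, suppose that the filter's model satisfies Assumption~\ref{as:det} and mixes in $\tau$ steps. Then, for every true system, all initial states and every feedback law,
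$$\E\|\rho_n-\hat\rho_n\|\le8e^{-n/T}\|\rho_0-\hat\rho_0\|+3T\delta,$$
with $T$ given by \eqref{eq:T}.
\label{thm:param}
\end{theorem}
\medskip

The true system need not mix or be time-homogeneous, and it may produce records that are impossible under the model. The proof needs no change of measure, because the unnormalized true state carries the true probabilities.

\medskip
\begin{proof}
Put $\sigma=\hat\rho_0$. By \eqref{eq:compare} and homogeneity,
$$\E\|\rho_n-\hat\rho_n\|\le2\sum_{|w|=n}d(\sigma_w,\Psi_w\rho_0).$$
For $0\le k<n$, split $w=w'iw''$ with $|w'|=k$. Telescoping gives
$$\Psi_w\rho_0=\Phi_w\rho_0+\sum_{k<n}\Phi_{w''}(\Psi_i-\Phi_i)\Psi_{w'}\rho_0 .$$
We apply the seminorm $d(\sigma_w,\cdot)$ and sum over $w$. The first term contributes $D_n(\sigma,\rho_0)\le\kappa_n\|\rho_0-\sigma\|_W$. The term of index $k$ contributes
$$\sum_{w',i}D_{n-k-1}\big(\sigma_{w'i},(\Psi_i-\Phi_i)\Psi_{w'}\rho_0\big)\le\kappa_{n-k-1}\delta_W .$$
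This proves \eqref{eq:duhamel}. The second statement follows from \eqref{eq:kappa}.
\end{proof}

\subsection{Optimality}

Consider a model with no feedback and known parameters. Its \emph{forgetting time} is the least $n$ such that $\E\|\rho_k-\hat\rho_k\|\le1$ for all $k\ge n$ and all initial states.

Among models that mix in $\tau$ steps, in any dimension, let $T^*(c,\tau)$ be the supremum of the forgetting times over all detectors satisfying Assumption~\ref{as:det}(a). Let $T^*(\eta,\tau)$ be the supremum for a fixed detector $\eta$.

\medskip
\begin{theorem}
(i) For $0<c<1$ and $\tau\ge2$,
$$\tfrac14c^{1-\tau}\le T^*(c,\tau)\le2^{22}\tau c^{-\tau}\big(1+\tau\ln(1/c)\big).$$
In particular, $\tau^{-1}\ln T^*(c,\tau)\to\ln(1/c)$.

(ii) There is a universal constant $C$ such that, for every $\eta$ and every $\tau\ge C$,
$$C^{-1}\tau\,e^{B\tau/C}\le T^*(\eta,\tau)\le C\tau\,m^{48B\tau}.$$
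In particular, $T^*(\eta,\tau)$ is finite if and only if $B<\infty$.

(iii) Let $n_0$ be four times the lower bound in (i) or (ii), and let $0<\delta\le1$ satisfy $\delta\ge32/n_0$. There are a model in the corresponding class and a true system with model error at most $\delta$ such that $\hat\rho_0=\rho_0$ and $\sup_n\E\|\rho_n-\hat\rho_n\|\ge1/3$.
\label{thm:sharp}
\end{theorem}
\medskip

By (ii), when $B\tau\ln m$ is bounded, the filter forgets in a time of order at most $\tau$. By (iii), the exponential factor in front of $\delta$ in Theorem~\ref{thm:param} is also necessary. The example for (i) uses $2^{\tau-1}$ ideal outcomes, whereas the example for (ii) uses only two.

\medskip
\begin{proof}
By Theorem~\ref{thm:init}, the forgetting time is at most $3T$. This gives both upper bounds, using $1+y\le e^y$ in (ii).

For the lower bounds we use finite Markov chains whose transitions are labelled by ideal outcomes. A transition $a\to a'$ of probability $p$ contributes the Kraus operator $\sqrt p\,|a'\rangle\langle a|$ to the map $J_j$ of its label. The state of each chain contains a bit $s$, and its other coordinates start at zero. We arrange two properties:
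\begin{itemize}
\item Flipping $s$ commutes with the dynamics and does not change the labels.
\item The increment $s_n-s_0$ modulo $2$ can be recovered from the record and the other final coordinates, with error probability $\varepsilon_n\le n/n_0$.
\end{itemize}

Suppose that these hold, and let $\rho_0,\hat\rho_0$ correspond to the two values of $s_0$. They give the same law to the record. A test on the record and the final state distinguishes them with error at most $\varepsilon_n$. Hence
$$\E\|\rho_n-\hat\rho_n\|=\sum_{|w|=n}\|\Phi_w(\rho_0-\hat\rho_0)\|\ge2(1-2\varepsilon_n),$$
which exceeds $1$ for $n<n_0/4$.

For (iii), start both trajectories from $s_0=0$. Let the true system also flip $s$ with probability $\delta/2$ at each step. The model error is at most $\delta$, and the law of the record is unchanged. The test returns $0$ with probability at least $1-\varepsilon_n$ under the model. Under the true system, it does so with probability at most $\frac12+\frac12(1-\delta)^n+\varepsilon_n$. For $n=\lceil1/\delta\rceil$ we have $\varepsilon_n\le1/16$, and therefore
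$$\E\|\rho_n-\hat\rho_n\|\ge1-(1-\delta)^n-4\varepsilon_n\ge\tfrac13 .$$

\emph{The chain for (i).} Let $\ell=\tau-1$. The state is $(s,\xi_1,\dots,\xi_\ell)\in\{0,1\}^{\ell+1}$, and the ideal outcome is the register $(\xi_1,\dots,\xi_\ell)$. The bit $\xi_\ell$ is then added to $s$, the register is shifted, and a fresh fair bit enters as $\xi_1$. After $\tau$ steps the state is uniform, whatever its initial value. The detector returns a blank with probability $c$, and the ideal outcome otherwise. Each fresh bit appears in $\ell$ ideal outcomes before it is added to $s$. Thus $\varepsilon_n\le nc^\ell$.

\emph{The chain for (ii).} Choose $j\ne j'$ with $G_{jj'}=e^{-B}$, and an integer $\ell\ge1$. The state is $(s,k)$ with $k\in\mathbb Z_{4\ell}$. From $(s,0)$, the chain moves to $(s+1,1)$ with probability $1/(2\ell)$ and otherwise stays. From $(s,k)$ with $k\neq0$, it moves to $(s,k+1)$. The ideal outcome is $j'$ if the new $k$ lies in $\{1,\dots,2\ell\}$, and $j$ otherwise. Each flip of $s$ thus starts a pulse of $2\ell$ symbols $j'$, followed by a gap of at least $2\ell$ symbols $j$.

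From any state, the chain reaches $(0,0)$ within $12\ell$ steps with probability at least $1/2$. It then stays there until time $12\ell$ with probability at least $4^{-6}$. So it mixes in $C_0\ell$ steps, with $C_0=12\cdot2^{13}$. We take $\ell=\lfloor\tau/C_0\rfloor$.

Cut the record into windows of length $\ell$, and label each window $j$ or $j'$ by the likelihood ratio test between the two constant inputs. A window with constant input is mislabelled with probability at most $e^{-B\ell}$. Suppose that no such window is mislabelled, and keep the windows within the first $n-k_n$ steps. In that period, every pulse and every gap following a pulse contains a whole window. The label of a window that straddles a boundary does not affect the number of runs of $j'$. This number is therefore the number of pulses. Adding one if $k_n\ne0$ gives the number of flips. Hence $\varepsilon_n\le(n/\ell)e^{-B\ell}$, which proves the lower bound with a suitable $C$.
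\end{proof}

\subsection{Unbounded energy}
\label{sec:energy}

A damped oscillator does not mix uniformly, since states of high energy take long to relax. For such systems we use the following condition, in which $W\ge I$ and $\En=\En_W$.

\medskip
\begin{assumption}
There are $\lambda\in[0,1)$, $b,R\ge1$ and a sequence $h_L\to0$ such that, for all states of finite energy and all controls:

(a) $\En(\Phi^u\rho)\le\lambda\En(\rho)+(1-\lambda)b$;

(b) $\|\Phi^\bu(\rho-\sigma)\|\le h_L(\En(\rho)+\En(\sigma))$ for $\bu\in\mathcal U^L$;

(c) every update of the filter maps $\mathcal K=\{\sigma:\En(\sigma)\le R\}$ into itself.
\label{as:energy}
\end{assumption}

\medskip
\begin{theorem}
Suppose that the filter's model satisfies Assumptions~\ref{as:det} and~\ref{as:energy}. There are $C<\infty$ and $r<1$, depending only on $\zeta,\lambda,b,R$ and $(h_L)$, such that
$$\E\|\rho_n-\hat\rho_n\|\le C\big(r^n\|\rho_0-\hat\rho_0\|_W+\delta_W\big)$$
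for every true system, every feedback law, every $\hat\rho_0\in\mathcal K$ and every $\rho_0$ of finite energy.
\label{thm:energy}
\end{theorem}
\medskip

\begin{proof}
We use $D_n$ and $\kappa_n$ with the weight $W'=I+\beta W$, where $\beta=(12(5b+R))^{-2}$. By \eqref{eq:jordan}, $\|\cdot\|_{W'}\le2\|\cdot\|_W$. In view of \eqref{eq:duhamel}, it is enough to show that $\kappa_n$ decays exponentially. This concerns only the model, so we take the parameters to be known.

Iterating (a) gives $\E\,\En(\rho_n)\le\lambda^n\En(\rho_0)+b$. Hence
\begin{equation}
D_n(\sigma,\rho)\le1+\beta(\lambda^n\En(\rho)+b),
\label{eq:drift}
\end{equation}
and $\kappa_n\le1+\beta b\le3/2$ for all $n$. Choose $L$ with $h_L(5b+R)\le1/8$, and then $n_1\ge k_LL$ with $\lambda^{n_1}\le1/4$. Let $\sigma\in\mathcal K$.

If $\En(\rho)>4b$, then \eqref{eq:drift} gives
$$\frac{D_{n_1}(\sigma,\rho)}{\En_{W'}(\rho)}\le\frac{1+\beta\En(\rho)/2}{1+\beta\En(\rho)}\le\frac{1+2\beta b}{1+4\beta b}<1 .$$

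If $\En(\rho)\le4b$, start the trajectories from $\rho$ and $\sigma$. At all times, $\E[\En(\rho_n)+\En(\hat\rho_n)]\le5b+R$. By (b) and Lemma~\ref{lem:merge}, $\E\|\rho_n-\hat\rho_n\|\le1/4$ for some $n\le n_1$.

To pass to the weighted norm, put $S=W'^{1/2}$, so that $(S-I)^2\le\beta W$. For $P\ge0$ we have
$$SPS-P=(S-I)P+P(S-I)+(S-I)P(S-I).$$
The Cauchy--Schwarz inequality gives $\|SPS-P\|\le3\sqrt\beta\,\En(P)$. Therefore
$$D_n(\sigma,\rho)\le\E\|\rho_n-\hat\rho_n\|_{W'}\le\tfrac14+3\sqrt\beta(5b+R)=\tfrac12 .$$
By Lemma~\ref{lem:kappa}, $D_{n_1}(\sigma,\rho)\le3/4$.

The two cases give $\kappa_{n_1}<1$, and we conclude by submultiplicativity.
\end{proof}

\section{The photon box with decoherence}
\label{sec:box}

\subsection{Model}

Let $\mathcal H$ be the full Fock space, with annihilation operator $a$ and photon number $N$. As in \cite{somaraju,bompais}, a sample contains zero, one or two atoms with probabilities $p_0,p_1,p_2$, and
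\begin{gather*}
V_{no}=\sqrt{p_0}\,I,\quad V_g=\sqrt{p_1}\cos\phi_N,\quad V_e=\sqrt{p_1}\sin\phi_N,\\
V_{gg}=\sqrt{p_2}\cos^2\phi_N,\qquad V_{ee}=\sqrt{p_2}\sin^2\phi_N,\\
V_{ge}=V_{eg}=\sqrt{p_2}\cos\phi_N\sin\phi_N .
\end{gather*}
Here $2\phi_N=\phi_0(N+\frac12)+\phi_R$. Each atom is detected independently with probability $\epsilon_d$. A detected atom in $g$ or $e$ is misread with probability $\eta_g$ or $\eta_e$, respectively.

The control is a displacement $U_u=e^{ua^\dag-u^*a}$ with $|u|\le u_{\max}$. Relaxation is described by $\T=e^{\epsilon\mathcal L}$, where $\mathcal L$ is the Lindblad generator with jump operators $\sqrt{1+n_{th}}\,a$ and $\sqrt{n_{th}}\,a^\dag$. The simulations of \cite{bompais} use a photon cutoff and a first-order approximation of $\T$; we use neither. Thus
$$J_j^u(\rho)=\T\big(V_jU_u\rho U_u^\dag V_j^\dag\big).$$
We assume that $\epsilon>0$, $n_{th}\ge0$, $p_2>0$ and $\epsilon_d,\eta_g,\eta_e\in(0,1)$. The true system has phases $\theta=(\phi_0,\phi_R)$, and the filter uses $\hat\theta=(\hat\phi_0,\hat\phi_R)$.

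\subsection{Unknown initial state and phases}

\begin{theorem}
Suppose that $\tr(z_0^N\rho_0)$ and $\tr(z_0^N\hat\rho_0)$ are finite for some $z_0>1$. Put $e_n=\E\|\rho_n-\hat\rho_n\|$.

(i) There are $C<\infty$ and $r<1$, independent of $\theta$, $\hat\theta$ and the feedback law, such that
$$e_n\le C\big(r^n+|\hat\theta-\theta|\big)\quad\text{for all }n .$$

(ii) Suppose in addition that $u=0$, $n_{th}>0$, $\sin\phi_0\ne0$ and $\eta_g+\eta_e\ne1$. There is $c'>0$ such that
$$\inf_{n\ge1}(e_n+e_{n+1})\ge c'|\hat\theta-\theta|$$
for all $\hat\theta$ close enough to $\theta$. Moreover, this infimum is positive for every $\hat\theta$ with $\cos2\hat\phi_N\neq\cos2\phi_N$ as operators.
\label{thm:box}
\end{theorem}
\medskip

With correct phases, (i) and the Borel--Cantelli lemma show that the fidelity tends to one exponentially fast, almost surely. Part (ii) applies to the values $\theta=(0.78,-0.44)$ and $\hat\theta=(0.83,-0.40)$ used in \cite{bompais}. For these values the mean fidelity does not tend to one.

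\medskip
\begin{proof}
We decrease $z_0$ so that $n_{th}(z_0-1)<1$. In the proof of (i), constants do not depend on the phases or the controls.

\emph{Detector.} The outcome $no$ is a blank, with $c=(1-\epsilon_d)^2$. Every detected outcome has positive probability given any ideal two-atom outcome, and the two-atom operators satisfy $\sum_jV_j^\dag V_j=p_2I$. Hence $\tr\Phi_i(\sigma)\ge p_*>0$ for all $i$ and all states $\sigma$.

\emph{Energy.} On photon number distributions, $\T$ acts as a linear birth and death process. With $\nu=(1-e^{-\epsilon})n_{th}$, its generating function for $0<z\le z_0$ is
\begin{equation}
\tr(z^N\T\rho)=\frac{\tr(\tilde z^N\rho)}{1-\nu(z-1)},\quad\tilde z=1+\frac{e^{-\epsilon}(z-1)}{1-\nu(z-1)}.
\label{eq:gen}
\end{equation}
For $1<z\le z_0$ we have $1<\tilde z<z$.

Displacements satisfy
\begin{equation}
U_u^\dag z^NU_u\le Cz'^N\qquad\text{for }1<z<z' .
\label{eq:disp}
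\end{equation}
Indeed, $(ua^\dag-u^*a)^k|l\rangle$ has at most $l+k$ photons and norm at most $(2u_{\max})^k\sqrt{(l+k)!/l!}$. Also, $\binom{l+k}k\le y^{-k}(1+y)^{l+k}$ for every $y>0$. Summing the exponential series bounds the norm of $z^{N/2}U_u|l\rangle$ by $C(z(1+y))^{l/2}$. For small $y$, the operator $z^{N/2}U_uz'^{-N/2}$ thus has bounded Hilbert--Schmidt norm, which proves \eqref{eq:disp}.

The $V_j$ commute with $N$. For $1<z\le z_0$, choose $\omega<1$ with $\tilde z<z^\omega$. Then \eqref{eq:gen}, \eqref{eq:disp} and Jensen's inequality give
\begin{equation}
\tr(z^N\Phi^u\rho)\le C\,\tr(z^N\rho)^\omega .
\label{eq:concave}
\end{equation}
Fix $z\in(1,z_0)$ and take $W=z^N$. Inequality \eqref{eq:concave} implies Assumption~\ref{as:energy}(a). It also gives $\En(\sigma_i)\le(C/p_*)\En(\sigma)^\omega$ for every outcome $i$. So Assumption~\ref{as:energy}(c) holds for all large $R$, and we take $R\ge\En(\hat\rho_0)$.

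\emph{Mixing.} The averaged one-atom channel is
$$\rho\mapsto\tfrac12\big(e^{i\phi_N}\rho e^{-i\phi_N}+e^{-i\phi_N}\rho e^{i\phi_N}\big),$$
and the two-atom channel is its square. The averaged measurement is therefore a mixture of phase rotations. The channel $\T$ commutes with rotations, and it turns a displacement by $u$ into a displacement by $e^{-\epsilon/2}u$. Consequently, for $\bu\in\mathcal U^L$, the channel $\Phi^\bu$ equals $\T^L$ followed by a mixture of unitary conjugations. This gives $\|\Phi^\bu\Delta\|\le\|\T^L\Delta\|$.

Energy balls are compact in trace norm. For $\rho$ of finite energy, $\T^L\rho$ stays in such a ball, and its characteristic function converges to that of the thermal state. So $\T^L\rho$ converges in trace norm. The convergence is uniform on each ball, since the $\T^L$ are contractions. For pairs of total energy at least $R'$, we have $\|\rho-\sigma\|\le2(\En(\rho)+\En(\sigma))/R'$. These two facts give Assumption~\ref{as:energy}(b).

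\emph{Model error.} The difference $V_j-\hat V_j$ is a function of $N$ bounded by $C|\hat\theta-\theta|(N+1)$. By the Cauchy--Schwarz inequality, for $P\ge0$,
$$\|V_jPV_j^\dag-\hat V_jP\hat V_j^\dag\|_W\le C|\hat\theta-\theta|\tr\big((N+1)^2z^NP\big).$$
The map $\T$ is bounded for $\|\cdot\|_W$, by \eqref{eq:jordan} and \eqref{eq:gen}. Using \eqref{eq:disp}, we get
$$\delta_W\le C|\hat\theta-\theta|\sup_n\E\tr(z_0^N\rho_n).$$
The supremum is bounded, by \eqref{eq:concave} applied to the true system with $z_0$. Theorem~\ref{thm:energy} now gives (i).

\emph{Lower bound.} With $u=0$, the photon number distributions $\pi_n,\hat\pi_n$ evolve autonomously. The probability of detecting $g$ with $\alpha$ photons has the form
$$p_\theta(\alpha)=A+A'\cos\chi_\alpha,\qquad\chi_\alpha=\phi_0(\alpha+\tfrac12)+\phi_R .$$
Here $A>|A'|>0$, because $A'$ is a positive multiple of $1-\eta_g-\eta_e$. On this outcome the update is
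$$H_\theta(\pi)=\T\Big(\frac{p_\theta\,\pi}{\sum_\alpha p_\theta(\alpha)\pi(\alpha)}\Big),$$
which is $(2/p_*)$-Lipschitz for the $\ell^1$ norm.

Let $\mathcal P$ be the image under $\T$ of the distributions of energy at most $R/p_*$. This set is compact, has bounded exponential moments, and contains $\hat\pi_n$ for $n\ge1$. Its elements have positive entries, since $n_{th}>0$.

We compare $H_\theta(\hat\pi_n)$ and $H_{\hat\theta}(\hat\pi_n)$ with $H_\theta(\pi_n)$. The outcome $g$ has conditional probability at least $p_*$, so for $n\ge1$,
\begin{equation}
\min_{\pi\in\mathcal P}\|H_\theta(\pi)-H_{\hat\theta}(\pi)\|_1\le\frac{2e_n+e_{n+1}}{p_*}.
\label{eq:lower}
\end{equation}
We use two facts to bound the left side. First, $\T$ is injective on $\ell^1$, by \eqref{eq:gen} with $z<1$. Second, the points $e^{i\chi_\alpha}$ for $\alpha=0,1,2$ are distinct, so they do not lie on a line.

If the left side of \eqref{eq:lower} vanishes, then $p_{\hat\theta}=kp_\theta$ for some $k>0$. Since $p_\theta$ is not constant, $\hat\phi_0\notin2\pi\mathbb Z$. Taking Ces\`aro means in $\alpha$ gives $k=1$, so that $\cos2\hat\phi_N=\cos2\phi_N$. This proves the last claim of (ii).

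Suppose next that the derivative of $H_\theta(\pi)$ in a direction $v=(v_0,v_R)\neq0$ vanishes for some $\pi\in\mathcal P$. Then $\partial_v\ln p_\theta(\alpha)$ does not depend on $\alpha$, that is,
$$\frac{(v_0(\alpha+\frac12)+v_R)\sin\chi_\alpha}{A+A'\cos\chi_\alpha}=\text{constant}.$$
As $|\sin\chi_\alpha|+|\sin\chi_{\alpha+1}|\ge|\sin\phi_0|>0$, this forces $v_0=0$. The identity then puts all the points $e^{i\chi_\alpha}$ on a line, a contradiction.

The moment bound on $\mathcal P$ makes the first derivative continuous in $\pi$ and the second derivative uniformly bounded. By compactness and Taylor's formula, the left side of \eqref{eq:lower} is at least a positive constant times $|\hat\theta-\theta|$ for $\hat\theta$ near $\theta$.
\end{proof}

\section{Conclusion}

When the model mixes and the detector can confuse any two ideal outcomes, the forgetting time of the filter and its sensitivity to model errors are at most exponential in the mixing time, in every dimension. With a blank outcome, the bound holds under arbitrary feedback, and its exponent is optimal over all detectors with the same blank probability. For the damped photon box without control, and under the conditions of Theorem~\ref{thm:box}, the exact convergence found in \cite{bompais} for QND measurements is replaced by an error of the same order as the phase mismatch.

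Some questions remain. For a fixed detector, our upper and lower exponents differ by a factor of order $\ln m$. We do not know whether the blank outcome can be dispensed with under feedback, or whether the invariance of an energy ball can be removed from Theorem~\ref{thm:energy}. We have also not determined how the photon box constants behave as the damping vanishes.

\end{document}
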